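# Limits of Meta-Learning from Short Blocks in Linear Time-Varying Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning identifies a linear time-varying (LTV) system by learning, from past blocks of length $L$, an initialization that is close in spectral norm to the parameters of a new block. Lin, Wang and Zhang bound this distance by a multiple of the dissimilarity between blocks, and argue that many blocks compensate for a small $L$. We determine how far such a guarantee can be improved.

Let $C^*$ be the smallest ratio, achievable by any method with unlimited blocks, between the average error of the learned initialization and that of the best one. For large state dimension $n$ and $2\le L\le n/10$, we prove that $C^*-1$ has order $\min\{1,(\log n/L)^2\}$. If $L=o(\log n)$, then $C^*\to2$. For a known input matrix of full row rank, $C^*-1\sim\log^2n/(8L^2)$ when $\log n\ll L\ll n$, and $C^*=1$ exactly when $L>n$. The lower bounds use an eigenvalue exchange identity to construct environments with identical data distributions and different optimal initializations.

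## 1 Introduction

When a system changes quickly, only a few samples describe its current dynamics, so an identification method needs a good starting point. Lin, Wang and Zhang [1] propose to learn one. They model an LTV system as a sequence of time-invariant blocks of length $L$ and run meta-learning [2] on $D$ past blocks. Their main theorem bounds the distance from the learned initialization to a parameter $\phi_j$ by $C_0\eta$ plus terms that vanish as $D$ grows. Here $\eta$ bounds the average distance from $\phi_j$ to the past parameters, and $C_0$ depends on controllability Gramians. They conclude that $L$ may be taken small provided that $D$ is large.

We ask how small the constant in such a guarantee can be made, by any method, and whether it must depend on $L$. As in the experiments of [1], we measure an initialization by its average spectral-norm distance to a new block. This is also the norm used in robust controller synthesis [3]. Our contributions are the following.

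(1) We determine the order of the optimal ratio to the best initialization. Blocks of length $o(\log n)$ lose a factor $2-o(1)$, however many there are. The ratio tends to one if and only if $L/\log n\to\infty$. For a known input matrix of full row rank, we also find the leading constant and the exact length at which the loss disappears.

(2) We give an eigenvalue exchange approach for constructing task distributions whose blocks have exactly the same law. Exactness is essential, because unlimited data detects any difference between two laws.

(3) We show that short blocks cannot distinguish an environment whose blocks are all unstable from one whose blocks are almost all contractions. We also show that the lower bound survives online adaptation with a fixed number of samples.

The lower bounds hold for every $D$, every positive noise level and every adaptive choice of inputs. The upper bounds concern the limit $D\to\infty$, and we make no claim about their sample or computational efficiency.

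### 1.1 Related Work

*Meta-Learning:* Kong et al. [4] study when many small regression tasks can replace a few large ones. Tian et al. [5] show that a population of coins, each tossed $L$ times, can be learned only to accuracy of order $1/L$. Their obstruction is that a task reveals only $L$ moments. A Gaussian block reveals moments of all orders, and our obstruction concerns rank instead. Identification with few observations per unit is also studied in econometrics. Masten [6] shows that the joint law of the coefficients of several equations can be unidentified, and Botosaru and Powell [7] characterize the identified moments in short panels.

*System Identification:* Later guarantees for pooling similar systems [8, 9] also contain a Gramian-dependent multiple of the dissimilarity. Other work learns finite mixtures of systems [10] or priors for few-shot identification [11]. We know of no earlier lower bound above one for the ratio studied here.

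*Matrix–Vector Queries:* Our upper bound adapts the Chebyshev analysis of the randomly started Lanczos method by Kuczyński and Woźniakowski [12]. Query lower bounds [13–16] use random rotations and, in [14–16], polynomial approximation to choose eigenvalue multiplicities. We borrow both ideas. Those results limit what can be learned about a single matrix and tolerate a small statistical distance, so they give no bound when unlimited independent matrices are drawn.

Our exact notion is a matrix analogue of bounded indistinguishability [17]. The version of our exchange identity for a single quadratic form is the knot insertion formula for B-splines [18]. See [19] for the connection between splines and randomly rotated matrices.

## 2 Problem Formulation

### 2.1 Episodic Block Model with Random Tasks

Each block has a parameter $\phi=[A,B]\in\mathbb R^{n\times(n+m)}$ and evolves as

$$
x_{t+1}=Ax_t+Bu_t+w_t=\phi z_t+w_t,\qquad 0\le t<L,
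$$

where $z_t$ stacks $x_t$ and $u_t$, and $L\ge2$. As in the offline phase of [1], $x_0=0$, and the vectors $u_t\sim\mathcal N(0,\sigma_a^2I_m)$ and $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ are independent, with known positive variances. The learner observes all states and inputs.

The parameters are drawn independently from an unknown distribution $\mu$ on a known compact set $\Theta$. This is a special case of the arbitrary dependence allowed in [1], so our lower bounds apply there too. We write $P_\mu$ for the law of one block.

**Assumption 1.** For some $\phi_0=[A_0,B_0]$ and $r>0$, the set $\Theta$ contains $\Theta_0=\{[A,B_0]:\|A-A_0\|\le r\}$.

Here $\|\cdot\|$ is the spectral norm. Any $\Theta$ with nonempty interior qualifies, including an arbitrarily small ball of stable systems. The next assumption is used only to sharpen the upper bounds.

**Assumption 2.** Every element of $\Theta$ has input matrix $B_0$, and $\operatorname{rank}B_0=n$.

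### 2.2 Optimal Ratio for a Learned Initialization

The average gap of an initialization $\theta\in\mathbb R^{n\times(n+m)}$ and its optimal value are

$$
R_\mu(\theta)=\mathbb E_{\phi\sim\mu}\|\theta-\phi\|,\qquad \eta_\mu=\min_\theta R_\mu(\theta).
$$

Let $C^*$ be the infimum of all $C$ for which there are estimators $\hat\theta_D$, based on $D$ blocks, such that

$$
\limsup_{D\to\infty}\mathbb E\,R_\mu(\hat\theta_D)\le C\eta_\mu\qquad\text{for every }\mu\text{ on }\Theta .
$$

A distance bound $C_0\eta_\mu+o(1)$ of the kind stated in [1], applied at a minimizer of $R_\mu$, corresponds to $C=1+C_0$. We do not use the theorem of [1] in our proofs.

This leads to two questions. How does $C^*$ depend on $L$ and $n$? How long must the blocks be before the best initialization can be learned?

## 3 Performance Limits of Offline Meta-Learning

We first describe what $P_\mu$ reveals about $\mu$. Write $\langle\Xi,\phi\rangle=\operatorname{tr}(\Xi^T\phi)$.

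**Definition 1 (Rank-$k$ equivalence).** Two compactly supported finite signed measures on matrices satisfy $\mu\equiv_k\nu$ if

$$
\int e^{\mathrm i\langle\Xi,\phi\rangle}\,d(\mu-\nu)(\phi)=0\qquad\text{for every real }\Xi\text{ with }\operatorname{rank}\Xi\le k .
$$

Equivalently, their images under $\phi\mapsto\phi V$ agree for every $V$ with $k$ columns. The relation is preserved by mixtures and by maps $\phi\mapsto\theta+Q_1\phi Q_2$.

**Lemma 1.** Let $\mu,\nu$ be distributions on $\Theta$.

(a) If both are supported on $\{B=B_0\}$ and $\mu\equiv_{L-1}\nu$, then $P_\mu=P_\nu$. This remains true under any adaptive input policy.

(b) If $P_\mu=P_\nu$, then $\mu\equiv_k\nu$ for $k=\lfloor(L+3)/5\rfloor$.

(c) Under Assumption 2, part (b) holds with $k=L-1$.

Part (b) needs an argument because the response at one step is forced to be the regressor at the next. We remove this coupling by evaluating the block density at complex states.

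### 3.1 Upper Bound on the Ambiguity of the Average Gap

**Lemma 2.** If two distributions satisfy $\mu\equiv_k\nu$ with $k\ge1$, then for every $\theta$,

$$
R_\nu(\theta)\le\kappa_kR_\mu(\theta),\qquad \kappa_k=\exp\!\Big(\frac{(\log n+5)^2}{8k^2}\Big).
$$

A trajectory never applies the transpose of its parameter. However, rank is unchanged by transposition. The population of blocks therefore determines the law of an iteration that alternates between $\phi-\theta$ and its transpose, and this iteration approximates the norm.

### 3.2 Lower Bound on $C^*$: An Eigenvalue Exchange Approach

The construction rests on the following identity.

**Lemma 3.** Let $q=2k$, let $a_0,\dots,a_q,s$ be distinct reals, and let $c_0,\dots,c_q$ be the Lagrange coefficients satisfying

$$
p(s)=\sum_{j=0}^qc_jp(a_j)\qquad\text{whenever }\deg p\le q .
$$

Let $\Lambda$ be the diagonal matrix of order $2(q+1)$ containing each $a_j$ twice. Obtain $\Lambda_j$ by replacing both copies of $a_j$ with $s$. For a Haar orthogonal matrix $O$,

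$$
\operatorname{Law}(O\Lambda O^T)\equiv_k\sum_{j=0}^qc_j\operatorname{Law}(O\Lambda_jO^T).
$$

For example, let $[a,b,c]$ denote the law of a randomly rotated symmetric $6\times6$ matrix with double eigenvalues $a,b,c$. Quadratics satisfy $p(2)=p(-1)-3p(0)+3p(1)$, so

$$
\tfrac14[-1,0,1]+\tfrac34[-1,1,2]\ \equiv_1\ \tfrac14[0,1,2]+\tfrac34[-1,0,2].
$$

The eigenvalue $2$ is always present on the right and is sometimes absent on the left. Randomizing the multiplicities will make it almost always absent.

We need a version with vector-valued eigenvalues. For a list $b=(b_1,\dots,b_N)$ of vectors of a common dimension and a Haar orthogonal matrix $[o_1,\dots,o_N]$, put

$$
X(b)=\sum_{l=1}^N(b_l\otimes o_l)o_l^T .
$$

The law of $X(b)$ does not depend on the order of the list. Since the $o_l$ are orthonormal, every vector $e$ satisfies

$$
\|X(b)-e\otimes I_N\|=\max_l\|b_l-e\|.\tag{1}
$$

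**Lemma 4.** Let $k\ge1$, $\alpha<\beta<s$ and $W>0$. Define $\ell>0$ and $\varepsilon$ by

$$
\tanh^2\frac{\ell}{4k}=\frac{s-\beta}{s-\alpha},\qquad
\varepsilon=\frac{e^\ell(1+\ell)^2(1+\log 2k)^2}{W}.\tag{2}
$$

There are distributions $\nu_0,\nu_1$ on multisets $\mathcal B$ of at most $2(W+2k+2)$ points of $[\alpha,\beta]\cup\{s\}$ with these properties.

(i) The point $s$ always occurs under $\nu_1$. It occurs with probability at most $\varepsilon$ under $\nu_0$.

(ii) Fix a vector $e$ and any list of further vectors. Form $b$ from $(ae)_{a\in\mathcal B}$, that list, and zeros, up to any fixed length $N$ that accommodates them. Then the laws of $X(b)$ under $\nu_0$ and $\nu_1$ are rank-$k$ equivalent.

We now hide the point $s$ along one of $J$ directions that sum to zero. The best initialization moves in that direction, and the data contain no information about which one it is.

**Lemma 5.** Let $J\ge2$, $0<\gamma<1$ and $0<\lambda\le r/2$. Let $\beta$ be the positive root of $\beta^2+2\beta\gamma/(J-1)+\gamma^2=1$, and set

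$$
k=L-1,\qquad \alpha=\gamma-1,\qquad s=1+\gamma,\qquad W=\frac{\lfloor n/(J-1)\rfloor}{2J}-2L .
$$

Suppose $W>0$, and define $\varepsilon$ by (2). There are distributions $\mu_1,\dots,\mu_J$ on $\Theta_0$, supported within distance $2\lambda$ of $\phi_0$, that have the same block law and satisfy

$$
\eta_{\mu_i}\le\lambda(1+2\gamma J\varepsilon),\qquad
\frac1J\sum_{i=1}^JR_{\mu_i}(\theta)\ge\lambda(1+\gamma)\quad\text{for all }\theta.\tag{3}
$$

Consequently $C^*\ge1+\gamma(1-4J\varepsilon)$.

### 3.3 Summary of Main Results

**Theorem 1.** Suppose Assumption 1 holds. Let $k=L-1$ if Assumption 2 holds, and $k=\lfloor(L+3)/5\rfloor$ otherwise.

(a) For all $n$ and $L\ge2$,

$$
C^*\le\min\Big\{2,\ \exp\!\Big(\frac{(\log n+5)^2}{8k^2}\Big)\Big\}.
$$

(b) As $n\to\infty$, uniformly in $\Theta$ and $2\le L\le n/10$,

$$
C^*\ge1+(1-o(1))\tanh^2\!\Big(\frac{\log n}{4(L-1)}\Big).
$$

Hence $C^*-1\asymp\min\{1,(\log n/L)^2\}$ in this range, and $C^*\to2$ if $L=o(\log n)$.

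(c) If $n\to\infty$, $L/\log n\to\infty$ and $L/n\to0$, then

$$
C^*\ge1+(1-o(1))\frac{\log^2n}{8L^2}.
$$

Under Assumption 2, $C^*-1\sim\log^2n/(8L^2)$.

(d) $C^*>1$ if $L\le n$, and $C^*=1$ if $k\ge n$. Under Assumption 2, $C^*=1$ if and only if $L\ge n+1$.

Three remarks follow.

**Impact of $L$ and $D$.** The claim in [1] that many blocks compensate for short ones can be realized up to a factor of two, and no smaller factor is possible uniformly in the dimension. For a fixed small $\delta>0$ and large $n$, a ratio of $1+\delta$ requires blocks of length of order $\log n/\sqrt\delta$, and this length suffices. The optimal ratio has no dependence of its order on Gramians or noise levels.

**Role of the Spectral Norm.** Under squared Frobenius loss the best initialization is the mean parameter, which blocks of length two already determine. Under spectral loss the mean guarantees a factor of two. Part (b) shows that this guarantee is asymptotically optimal when $L=o(\log n)$.

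**Stability Cannot Be Checked from Short Blocks.** Take the parameters used for part (b), so that $\gamma=(1-o(1))\tanh^2(\log n/(4(L-1)))$ and $[\alpha,\beta]=[\gamma-1,1-\gamma]$. Apply Lemma 4 with the scalar $e=1$, with $N=n$, and with $A=X(b)$. By Lemma 1(a), the two resulting environments have the same block law. In one, every block has spectral radius $1+\gamma$. In the other, $\|A\|\le1-\gamma$ with probability $1-O(1/\log n)$. For $L=o(\log n)$, these two values tend to $2$ and $0$.

## 4 Lower Bound for Online Adaptation

After the offline phase, the method of [1] refines its initialization using $M$ samples of the new block. The ratio in Lemma 5 does not depend on the scale $\lambda$, so this step cannot remove the worst-case loss.

Let the new block start from a state independent of its parameter. Its controller may depend on the offline data. We require only that, for every offline dataset, this controller gives $\sum_{t<M}\mathbb E\|x_t\|^2\le\mathcal E$ when run on $\phi_0$.

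**Proposition 1.** For the distributions of Lemma 5, every estimator $\hat\phi$ based on any number of offline blocks and $M$ transitions of the new block satisfies

$$
\frac1J\sum_{i=1}^J\mathbb E_{\mu_i}\|\hat\phi-\phi\|\ge\lambda\Big(1+\gamma-\frac{6\lambda\sqrt{\mathcal E}}{\sigma_w}\Big).
$$

Letting $\lambda\to0$ shows that the lower bounds of Theorem 1(b,c) also hold for the worst-case ratio of the adapted error to $\eta_\mu$.

## 5 Conclusions

The block length limits the quality of a meta-learned initialization even when the number of blocks is unlimited. We found the order of this limit for $L\le n/10$ and its asymptotic value for $L=o(\log n)$. Under Assumption 2 we also found its leading constant for $\log n\ll L\ll n$.

Three questions remain open. The first is the exact limit when $L$ is proportional to $\log n$. The second is the leading constant without Assumption 2, which Theorem 1 places between $1/8$ and $25/8$. The third is the number of blocks needed to approach $C^*$.

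## A Proof of Lemma 1

Let $g$ be the density of $\mathcal N(0,\sigma_w^2I_n)$. The density of a block is the input density times

$$
F_\mu(x,u)=\int\prod_{t=0}^{L-1}g(x_{t+1}-\phi z_t)\,d\mu(\phi).
$$

The input density is positive and $F_\mu$ is continuous. Thus $P_\mu=P_\nu$ if and only if $F_\mu=F_\nu$ everywhere.

(a) Since $x_0=0$ and $B=B_0$, the integrand depends on $\phi$ only through $A[x_1,\dots,x_{L-1}]$. Hence $F_\mu=F_\nu$. An adaptive policy replaces the input density by kernels that do not depend on $\phi$, so the conclusion is unchanged. Dependence on earlier blocks is handled by conditioning on them.

For (b) and (c), it suffices to prove that

$$
\int\prod_{j=1}^kg(y_j-\phi v_j)\,d(\mu-\nu)(\phi)=0\tag{4}
$$

for all $y_j\in\mathbb R^n$ and $v_j\in\mathbb R^{n+m}$. Indeed, (4) says that the two laws of $\phi[v_1,\dots,v_k]$ agree after convolution with a Gaussian, whose characteristic function never vanishes.

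(b) By discarding the end of the block, we may assume $L=5k-3$. Dividing $F_\mu-F_\nu$ by $\prod_tg(x_{t+1})$ gives

$$
\int\exp\Big\{\sigma_w^{-2}\sum_{t=0}^{L-1}\big[x_{t+1}^T\phi z_t-\tfrac12(\phi z_t)^T(\phi z_t)\big]\Big\}\,d(\mu-\nu)(\phi)=0 .
$$

Because $\Theta$ is compact, the left side is an entire function of $x_1,\dots,x_L,u_0,\dots,u_{L-1}$. It therefore vanishes at complex arguments too, with transposes taken without conjugation. Set

$$
z_{5j-4}=v_j,\quad x_{5j-3}=y_j\quad(1\le j\le k),\qquad x_{5j-1}=\mathrm i\,y_j\quad(1\le j<k),
$$

and set all other states and inputs to zero.

The term at $t=5j-4$ is $y_j^T\phi v_j-\frac12\|\phi v_j\|^2$. For $j<k$, the terms at $t=5j-3$ and $t=5j-1$ are $-\frac12\|Ay_j\|^2$ and $+\frac12\|Ay_j\|^2$, which cancel. Every other term has $z_t=0$. Multiplying by $\prod_jg(y_j)$ gives (4).

(c) Split $v_j=(v_j',v_j'')$ into its state and input parts. Set $x_j=v_j'$ for $1\le j<L$, and $x_L=0$. Since $B_0$ is onto, we can choose $u_j$ with $x_{j+1}-B_0u_j=y_j-B_0v_j''$. Then $x_{j+1}-\phi z_j=y_j-\phi v_j$. The factor at $t=0$ is positive and does not depend on $\phi$, so (4) holds with $k=L-1$. ∎

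## B Proof of Lemma 2

Write $X=\phi-\theta$ and fix a unit vector $v\in\mathbb R^n$. We first show that

$$
\big(v^T(XX^T)^jv\big)_{1\le j\le k}\tag{5}
$$

has the same law under $\mu$ and $\nu$.

Let $X_j=X^T$ for odd $j$ and $X_j=X$ for even $j$. Put $y_0=v$ and $y_j=X_jy_{j-1}+\delta g_j$, where $\delta>0$ and the $g_j$ are independent standard Gaussian vectors. The joint density of $(y_1,\dots,y_k)$ at a fixed point is the expectation of a function of $(X_jy_{j-1})_{j\le k}$.

For fixed $y_j$, every linear functional of this tuple has the form $\langle\Xi,X\rangle$, with $\Xi$ a sum of $k$ matrices of rank at most one. The tuple thus has the same law under $\mu$ and $\nu$, and the two densities agree. Letting $\delta\to0$, the noiseless iterates have the same law. Their squared norms are the entries of (5).

Next let $S=(XX^T)^{1/2}$, let $T_k$ be the Chebyshev polynomial, and define

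$$
H(X,v)=\sup\{a>0:\ v^TT_k(S/a)^2v>1\},\qquad\sup\emptyset=0 .
$$

The polynomial $T_k^2$ is even and has degree $2k$. Hence $H$ is a measurable function of (5), and $\mathbb E_\mu H=\mathbb E_\nu H$. Since $|T_k|\le1$ on $[0,1]$, we have $H\le\|X\|$.

Let $e$ be a top unit eigenvector of $S$, and put $\zeta=\operatorname{arccosh}(1/|v^Te|)$. We have

$$
v^TT_k(S/a)^2v\ge(v^Te)^2\,T_k(\|X\|/a)^2,
$$

and the right side exceeds one when $\|X\|/a>\cosh(\zeta/k)$. Therefore

$$
H(X,v)\ge\frac{\|X\|}{\cosh(\zeta/k)}\ge\|X\|\,e^{-\zeta^2/(2k^2)}.
$$

Now take $v$ uniform on the sphere and independent of $X$. We use the standard bound $\mathbb P(|v^Te|\le x)\le\sqrt n\,x$ and the inequality $\zeta\le\log(2/|v^Te|)$. They show that $\zeta$ is stochastically dominated by $\log(2\sqrt n)$ plus a standard exponential variable. Thus

$$
\mathbb E_v\zeta^2\le\big(\log(2\sqrt n)+\sqrt2\big)^2\le(\log n+5)^2/4 .
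$$

Jensen's inequality gives $\mathbb E_vH\ge\|X\|/\kappa_k$. Hence

$$
R_\nu(\theta)\le\kappa_k\,\mathbb E_\nu\mathbb E_vH=\kappa_k\,\mathbb E_\mu\mathbb E_vH\le\kappa_kR_\mu(\theta).\qquad∎
$$

## C Proof of Lemma 3

*Step 1: Gaussian frames.* Let $G$ be a $2(q+1)\times q$ standard Gaussian matrix and $H$ a real symmetric $q\times q$ matrix. The polynomial $p(a)=\det(I-2\mathrm iaH)$ has degree at most $q$ and no real zeros. For independent standard Gaussian vectors $g,g'$,

$$
\mathbb E\exp\{\mathrm ia(g^THg+g'^THg')\}=1/p(a).
$$

The characteristic function of $G^T\Lambda G$ at $H$ is therefore $\prod_l1/p(a_l)$. Replacing $\Lambda$ by $\Lambda_j$ multiplies it by $p(a_j)/p(s)$. Since $\sum_jc_jp(a_j)=p(s)$,

$$
\operatorname{Law}(G^T\Lambda G)=\sum_jc_j\operatorname{Law}(G^T\Lambda_jG).\tag{6}
$$

*Step 2: Orthonormal frames.* Write the QR decomposition as $G=V\Delta$. Here $V$ is a uniformly random orthonormal $q$-frame, and $\Delta$ is independent of $V$ and upper triangular with positive diagonal. For a polynomial $f$ on symmetric $q\times q$ matrices, define $(\mathcal Tf)(S)=\mathbb Ef(\Delta^TS\Delta)$. We have

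$$
(\Delta^TS\Delta)_{ij}=\sum_{a\le i,\ b\le j}\Delta_{ai}S_{ab}\Delta_{bj}.
$$

So $\mathcal T$ sends a monomial $\prod_lS_{i_lj_l}$ to a positive multiple of itself, plus monomials of the same degree with smaller index sum $\sum_l(i_l+j_l)$. Thus $\mathcal T$ is triangular and invertible in each degree.

For every polynomial $f$, it follows that $\mathbb Ef(V^T\Lambda V)=\mathbb E(\mathcal T^{-1}f)(G^T\Lambda G)$, and likewise for each $\Lambda_j$. By (6), the two sides of

$$
\operatorname{Law}(V^T\Lambda V)=\sum_jc_j\operatorname{Law}(V^T\Lambda_jV)\tag{7}
$$

have the same moments. Both are compactly supported, so (7) holds.

*Step 3: Test matrices.* If $\operatorname{rank}\Xi\le k$, its symmetric part has rank at most $q$. Write that part as $UHU^T$, where $U$ has $q$ orthonormal columns. Then $\langle\Xi,O\Lambda O^T\rangle=\operatorname{tr}(HV^T\Lambda V)$ for the uniformly random frame $V=O^TU$. The same holds for $\Lambda_j$, and (7) completes the proof. ∎

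## D Proof of Lemma 4

*Step 1: Interpolation coefficients.* Put $q=2k$ and

$$
a_j=\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cos\frac{j\pi}q,\qquad
\xi=\frac{2s-\alpha-\beta}{\beta-\alpha}=\cosh\frac\ell q ,
$$

where the last equality is a restatement of (2). The barycentric formula for these nodes [20] gives, for some $c>0$,

$$
c_j=c\,\frac{(-1)^j\delta_j}{\xi-\cos(j\pi/q)},
$$

with $\delta_0=\delta_q=1/2$ and $\delta_j=1$ otherwise. Interpolating the constant polynomial and $T_q$ yields

$$
\sum_jc_j=1,\qquad\sum_j|c_j|=T_q(\xi)=\cosh\ell\le e^\ell .
$$

We claim that $\Sigma=\sum_j\sqrt{|c_j|}$ satisfies

$$
\Sigma^2\le e^\ell(1+\ell)^2(1+\log q)^2=\varepsilon W.\tag{8}
$$

If $q\le\ell$, this follows from Cauchy–Schwarz. If $q>\ell$, then $\xi-1\le\ell^2/q^2$ and $\xi-\cos(j\pi/q)\ge2j^2/q^2$. Hence $|c_j|\le|c_0|\ell^2/j^2$ for $j\ge1$. Summing square roots gives $\Sigma\le e^{\ell/2}(1+\ell(1+\log q))$, which proves (8).

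*Step 2: Random multiplicities.* Let $h_j=\lceil W\sqrt{|c_j|}/\Sigma\rceil$, so that $\sum_jh_j\le W+q+1$. Draw $K_j$ independently and uniformly from $\{1,\dots,h_j\}$. Define the following laws on multisets:

- $\pi_0$ takes $2K_j$ copies of each $a_j$.
- $\pi_1$ adds two copies of $s$ to this multiset.
- $\pi^{(j)}$ instead replaces two copies of $a_j$ with $s$.

All these multisets have at most $2(W+q+2)$ elements.

The law $\pi^{(j)}$ differs from $\pi_1$ only in that $K_j$ is shifted down by one. Hence $\|\pi^{(j)}-\pi_1\|_1=2/h_j$. Take the Jordan decomposition

$$
\sum_jc_j(\pi^{(j)}-\pi_1)=\rho_+-\rho_- .
$$

Both parts are supported on multisets containing $s$. They have a common mass $\varepsilon'$, and

$$
\varepsilon'\le\sum_j|c_j|/h_j\le\Sigma^2/W\le\varepsilon .
$$

Define

$$
\nu_0=\frac{\pi_0+\rho_-}{1+\varepsilon'},\qquad\nu_1=\frac{\pi_1+\rho_+}{1+\varepsilon'}.
$$

These are probability distributions satisfying (i). Since $\sum_jc_j=1$,

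$$
(1+\varepsilon')(\nu_0-\nu_1)=\pi_0-\sum_jc_j\pi^{(j)}.\tag{9}
$$

*Step 3: Equivalence.* Fix $\mathcal B$ in the support of $\pi_0$, and mark two copies of each node. Condition on the columns $o_l$ attached to all unmarked entries of $b$. The remaining columns form $UO$, where $U$ is a fixed orthonormal basis of their span and $O$ is Haar. Thus $X(b)$ equals a fixed matrix plus

$$
(e\otimes U)\,O\Lambda O^T\,U^T .
$$

Replacing the marked copies of $a_j$ with $s$ changes $\Lambda$ to $\Lambda_j$ and nothing else. Apply Lemma 3, then average over the conditioned columns and over $\mathcal B$. This shows that the signed measure (9) induces a measure on matrices that is rank-$k$ equivalent to zero, which is (ii). ∎

## E Proof of Lemma 5

Let $N=\lfloor n/(J-1)\rfloor$. Let $e_1,\dots,e_J\in\mathbb R^{J-1}$ be the unit vertices of a regular simplex, so that $\sum_ie_i=0$ and $e_i^Te_j=-1/(J-1)$ for $i\ne j$. We have $\alpha<0<\beta<1<s$, so Lemma 4 applies. Its multisets have at most $N/J$ elements.

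To define $\mu_i$, draw independently $\mathcal B_i\sim\nu_1$ and $\mathcal B_j\sim\nu_0$ for $j\ne i$. Let $b$ list the vectors $ae_j$ for all $j$ and $a\in\mathcal B_j$, padded with zeros to length $N$. Pad $X=X(b)$ with zeros to size $n\times n$, and put

$$
\phi=[A_0+\lambda X,\ B_0].
$$

By (1), $\|X\|<2$, so $\phi\in\Theta_0$. By Lemma 4(ii), each $\mu_i$ is rank-$(L-1)$ equivalent to the distribution in which all $J$ multisets come from $\nu_0$. Lemma 1(a) shows that the block laws coincide.

*A good initialization for $\mu_i$.* Compare $X$ with $\gamma e_i\otimes I_N$ using (1). The entries of $b$ fall into three groups.

- Zero entries and entries $ae_i$ are within distance one of $\gamma e_i$, because $[\alpha,s]=[\gamma-1,\gamma+1]$.
- For $j\ne i$ and $a\in[\alpha,\beta]$, we have $\|ae_j-\gamma e_i\|\le1$. Indeed, this convex function of $a$ equals one at $\beta$ and is at most $|\alpha|+\gamma=1$ at $\alpha$.
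- An entry $se_j$ with $j\ne i$ is within distance $1+2\gamma$. Such an entry occurs with probability at most $J\varepsilon$.

This proves the first inequality in (3).

*An arbitrary initialization.* Let $Y$ be the submatrix of $(\theta-\phi_0)/\lambda$ in the position occupied by $X(b)$. Under $\mu_i$, let $v$ be the column $o_l$ attached to the first entry equal to $se_i$. It is uniform on the unit sphere, and $X(b)v=s\,e_i\otimes v$. Hence

$$
R_{\mu_i}(\theta)/\lambda\ \ge\ \mathbb E\,(e_i\otimes v)^T(X(b)-Y)v\ =\ s-\mathbb E_v(e_i\otimes v)^TYv .
$$

The last expectation is linear in $e_i$, so it sums to zero over $i$. This proves the second inequality in (3).

Any estimator has the same law under every $\mu_i$. So for every $D$, the average over $i$ of its expected gap is at least $\lambda(1+\gamma)$. Therefore

$$
C^*\ge\frac{1+\gamma}{1+2\gamma J\varepsilon}\ge1+\gamma(1-4J\varepsilon).\qquad∎
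$$

## F Proof of Theorem 1

**Part (a).** Enumerate as $f_1,f_2,\dots$ the sines and cosines of all rational linear functionals of a block. Define

$$
\operatorname{dist}(P,Q)^2=\sum_l2^{-l}(\mathbb E_Pf_l-\mathbb E_Qf_l)^2,
$$

which vanishes only if $P=Q$. The empirical block law $\hat P_D$ satisfies $\mathbb E\operatorname{dist}(\hat P_D,P_\mu)^2\le1/D$. Hence the set

$$
\mathcal C_D=\{\nu\text{ on }\Theta:\ \operatorname{dist}(P_\nu,\hat P_D)\le D^{-1/4}\}
$$

contains $\mu$ with probability at least $1-D^{-1/2}$.

Let $\hat\theta_D$ minimize $\sup_{\nu\in\mathcal C_D}R_\nu(\theta)$, with ties broken by Frobenius norm, and let $\hat\theta_D=0$ if $\mathcal C_D$ is empty. Its norm is at most $2\max_\Theta\|\phi\|$. Let $\theta_\mu$ minimize $R_\mu$. When $\mu\in\mathcal C_D$,

$$
R_\mu(\hat\theta_D)\le\sup\{R_\nu(\theta_\mu):\ \operatorname{dist}(P_\nu,P_\mu)\le2D^{-1/4}\}.
$$

The distributions on $\Theta$ form a weakly compact set, on which $R_\nu(\theta_\mu)$ and $\operatorname{dist}(P_\nu,P_\mu)$ are continuous in $\nu$. Therefore

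$$
\limsup_{D\to\infty}\mathbb E R_\mu(\hat\theta_D)\le\sup\{R_\nu(\theta_\mu):P_\nu=P_\mu\}.\tag{10}
$$

By Lemmas 1 and 2, the right side is at most $\kappa_k\eta_\mu$.

For the bound of two, return instead the mean of least Frobenius norm among the members of $\mathcal C_D$. Since $k\ge1$, the equality $P_\nu=P_\mu$ forces $\nu$ and $\mu$ to have the same mean $\bar\phi$. By the same compactness argument, this bounded estimator converges to $\bar\phi$ in probability. Finally, Jensen's inequality gives

$$
R_\mu(\bar\phi)\le\eta_\mu+\|\bar\phi-\theta_\mu\|\le2\eta_\mu .
$$

**Part (b).** Apply Lemma 5 with $J=2$. Then $\beta=1-\gamma$ and $W\ge n/20$, and (2) reads $\gamma=\tanh^2(\ell/(4(L-1)))$. Choose $\gamma$ so that

$$
\ell=\log n-5\log\log n .
$$

This gives $\varepsilon=O(1/\log n)$. The stated bound follows because $\tanh(cx)\ge c\tanh x$ for $x\ge0$ and $0\le c\le1$. The two consequences follow from part (a) and $k\ge L/6$.

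**Part (c).** Fix $J$ and use the same $\ell$. For large $n$ we have $W\ge n/(4J^2)$, so $J\varepsilon\to0$. As $\gamma\to0$, we have $\beta=1-\gamma/(J-1)+O(\gamma^2)$. Equation (2) becomes

$$
\tanh^2\frac{\ell}{4(L-1)}=\frac{1+\gamma-\beta}{2}=\frac{J\gamma}{2(J-1)}+O(\gamma^2).
$$

The left side tends to zero. By continuity there is a solution

$$
\gamma=(1+o(1))\Big(1-\frac1J\Big)\frac{\log^2n}{8L^2}.
$$

Apply Lemma 5, let $n\to\infty$, and then let $J\to\infty$. Under Assumption 2, part (a) gives the matching upper bound.

**Part (d).** If $k\ge n$, rank-$k$ equivalence is equality of distributions. Then (10) gives $C^*=1$.

Now let $L\le n$. We hide the sign of a determinant, a familiar hard problem for matrix–vector queries (cf. [21]). Let $O_\pm$ be uniform on the $n\times n$ orthogonal matrices with determinant $\pm1$. If $V$ has $n-1$ columns, some reflection fixes all of them, so $O_+V$ and $O_-V$ have the same law.

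Let $\mu_\pm$ be the law of $[A_0+rX,B_0]$, where $X=I$ with probability $p$ and $X=O_\pm$ otherwise. By Lemma 1(a), $P_{\mu_+}=P_{\mu_-}$. Since $\mathbb E\|O_+-I\|<2$, we can choose $p\in(0,1/2)$ with

$$
(1-p)\,\mathbb E\|O_+-I\|<1 .
$$

Suppose that $R_{\mu_+}$ and $R_{\mu_-}$ have a common minimizer. Replacing its input part with $B_0$ increases neither function, so we may write it as $[A_0+rY,B_0]$. Both functions are convex in $Y$ and invariant under orthogonal conjugation of $Y$. Averaging over conjugations, we may take $Y=\tau I$. Put

$$
f_\pm(\tau)=(1-p)\,\mathbb E\|O_\pm-\tau I\|+p|1-\tau| .
$$

The matrix $O_-$ always has the eigenvalue $-1$. Thus $f_-(\tau)=(1-p)(1+\tau)+p|1-\tau|$ for $\tau\ge0$, which is strictly increasing. So its minimizers satisfy $\tau\le0$. On the other hand, $f_+(1)<1=f_+(0)$, so by convexity its minimizers satisfy $\tau>0$. This is a contradiction.

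The function $R_{\mu_+}+R_{\mu_-}$ attains its minimum, which therefore exceeds $\eta_{\mu_+}+\eta_{\mu_-}$. Every estimator has the same law in the two environments, so $C^*>1$. ∎

## G Proof of Proposition 1

All tasks satisfy $\|\phi-\phi_0\|\le2\lambda$. Replacing $\hat\phi$ with $\phi_0$ whenever $\|\hat\phi-\phi_0\|>4\lambda$ can only reduce the error. We may therefore assume that the error lies in $[0,6\lambda]$.

Condition on the offline data and on $\phi$. Let $Q_\phi$ and $Q_{\phi_0}$ be the laws of the online samples under the two parameters. The chain rule for relative entropy gives

$$
\operatorname{KL}(Q_{\phi_0}\|Q_\phi)=\frac1{2\sigma_w^2}\sum_{t<M}\mathbb E_{\phi_0}\|(A-A_0)x_t\|^2\le\frac{2\lambda^2\mathcal E}{\sigma_w^2}.
$$

By Pinsker's inequality, their total variation distance is at most $\lambda\sqrt{\mathcal E}/\sigma_w$. Drawing the online samples from $Q_{\phi_0}$ instead of $Q_\phi$ thus changes the expected error by at most $6\lambda^2\sqrt{\mathcal E}/\sigma_w$.

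After this change, $\hat\phi$ is independent of $\phi$ and has the same law under every $\mu_i$. By (3), its expected error averaged over $i$ is at least $\lambda(1+\gamma)$. ∎
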